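\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Proximal linearized iteratively reweighted least squares\\ without smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal linearized iteratively reweighted least squares (PL-IRLS) algorithm of Zhang, Sun and Cheng smooths a sum of norms with a parameter $\epsilon>0$, and therefore solves an approximate problem. Its authors mention, and set aside, a variant in which each weight takes a proximal step, at the cost of a cubic equation. We ask what this variant does when $\epsilon=0$, and show that it needs no smoothing at all. The weights typically diverge, so the usual Kurdyka-{\L}ojasiewicz analysis does not apply. Nevertheless, for semi-algebraic data and step parameters computed from the current weights alone, every bounded sequence of iterates has finite length and converges to a stationary point of the original nonconvex and nonsmooth problem. The growth of the weights is given by an exact formula in terms of a multiplier. The auxiliary objective, which majorizes the original one, converges at the rate $O(k^{-1/2})$ whatever the {\L}ojasiewicz exponent, and no choice of weights gives a better exponent on the whole class. The analysis extends to powers $0<\nu<1$ of the norms and to matrix weights for the nuclear norm. We apply it to three problems in sparse and low-rank recovery.
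\end{abstract}

\section{Introduction}
This paper is about minimization problems of the form
\begin{equation*}
(M)\qquad \Min F(x):=f(x)+s(x)+\sum_{i=1}^m\|r_i(x)\|,\qquad r_i(x):=B_ix-b_i,
\end{equation*}
where $\|\cdot\|$ is the Euclidean norm, $b_i\in\RR^{k_i}$, and the matrices $B_i\in\RR^{k_i\times n}$ are not all zero. Neither $f$ nor $s$ has to be convex. We require three properties; the subdifferentials are recalled in Section 2.

(A) The function $f:\RR^n\to(-\infty,+\infty]$ is proper, lower semicontinuous and bounded below. Hence $\prox^f_c(w):=\arg\min_x\{f(x)+\frac c2\|x-w\|^2\}$ is nonempty for $c>0$.

(B) The function $s$ has an $L_s$-Lipschitz gradient.

(C) If $x^j\to x$, $\zeta^j\to\zeta$, $\zeta^j\in\hat\partial f(x^j)$ and $\sup_jf(x^j)<\infty$, then $\zeta\in\partial f(x)$.

Property (C) serves only to identify limits. It is automatic when $f$ is convex or continuous on its domain. It also holds for the counting function and the rank, so the following models from \cite{ZSC} are covered.

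\textbf{Example 1.} (Sparse $\ell_1$ regression) Minimize $\lambda\|x\|_0+\|Ax-b\|_1$, or minimize $\|Ax-b\|_1$ under a bound on $\|x\|_0$.

\textbf{Example 2.} (Cosparse least squares) Minimize $\frac\lambda2\|Ax-b\|^2+\|Bx\|_1$ over a closed set.

\textbf{Example 3.} (Robust principal component analysis) Minimize $\lambda\rank(X)+\|D-X\|_1$, or minimize $\|D-X\|_1$ under a bound on the rank.

Iteratively reweighted least squares (IRLS) replaces $\|r_i(x)\|$ by $y_i\|r_i(x)\|^2$, with the weight $y_i=1/(2\|r_i\|)$ taken from the last iterate. This weight blows up as the residual vanishes. The usual remedy is to smooth $\|r_i\|$ to $(\|r_i\|^2+\epsilon^2)^{1/2}$ \cite{DDFG,Beck}. Zhang, Sun and Cheng \cite{ZSC} combined it with a proximal linearized step in $x$. Their algorithm, PL-IRLS, converges to a critical point of the smoothed problem for fixed $\epsilon>0$. They also considered applying proximal alternating linearized minimization (PALM) \cite{BST} to the pair $(x,y)$. They decided against it, in part because each weight would then solve a cubic equation.

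Unlike the IRLS formula, that cubic has a finite root even when $\epsilon=0$ and $r_i=0$. This suggests our question: \emph{does the discarded iteration, run with $\epsilon=0$, solve (M) itself?} The theory in \cite{BST} requires $(x^k,y^k)$ to be bounded, which fails in exactly the cases of interest.

The established route to (M) is to prescribe smoothing parameters $\epsilon_k\asymp k^{-\beta}$; see \cite{BW} for complexity bounds. In the nonconvex case, general results on convergence of the whole sequence are recent. Tao \cite{Tao} obtains it for $\frac12<\beta\le1$, for definable data over a compact convex set. Xu, Li and Pong \cite{XLP} obtain it for $\frac23<\beta<1$, for weakly convex Kurdyka-{\L}ojasiewicz (KL) objectives, with rates that depend on the KL exponent. Slowing down the weights has precedents too. Attouch, Bolte, Redont and Soubeyran \cite{ABRS} put a proximal term on the weights of reweighted $\ell_1$ minimization, while keeping $\epsilon>0$. Straszak and Vishnoi \cite{SV} analyze a damped IRLS method for basis pursuit, with exact least squares solves. Our contributions are as follows.
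\begin{enumerate}
\item We prove finite length and convergence to a stationary point of (M), with no smoothing parameter and no schedule. The semi-algebraic function $f$ may be nonconvex and discontinuous. The weights typically grow like $k^{1/2}$, which corresponds to the exponent $\beta=\frac12$ excluded in \cite{Tao,XLP}.
\item We determine the growth of the weights and prove the rate $O(k^{-1/2})$, independently of the KL exponent. No other choice of weights, and hence no smoothing schedule in PL-IRLS, gives a better exponent for all semi-algebraic problems.
\item We show that convergence can fail if the weights use different proximal parameters, even within a constant factor of each other. So the result lies beyond arguments that use only sufficient decrease and relative error bounds.
\end{enumerate}
Our main tool is adapted from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. The ideas of characteristic exponents and of a control function are theirs. Versions at infinity, for gradient flows of differentiable functions, are due to Grandjean \cite{Gr} and to Do, Jentzen and Kuckuck \cite{DJK}. We choose the step parameters so that $x$ behaves as an angular variable and $\|y\|$ as the radius, and carry the method over to a discrete, nonsmooth, alternating iteration.

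Section 2 collects preliminaries, and Section 3 states the algorithm. Section 4 proves the main theorem and the two negative results. Section 5 treats powers of norms and matrix weights, and Section 6 gives applications.

\section{Notations and Preliminaries}
We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ with $C$ independent of $k$, and $a_k\asymp b_k$ if both inequalities hold. Constants may depend on the problem and on the sequence. We put $a^-:=\max\{-a,0\}$, and $B$ is the matrix obtained by stacking the $B_i$.

\subsection{Subdifferentials and stationary points}
For $x\in\dom f$, the Fr\'echet subdifferential $\hat\partial f(x)$ consists of the $\zeta$ with $f(x')\ge f(x)+\langle\zeta,x'-x\rangle+o(\|x'-x\|)$. The limiting subdifferential $\partial f(x)$ consists of the limits of $\zeta^j\in\hat\partial f(x^j)$ with $x^j\to x$ and $f(x^j)\to f(x)$; see \cite{Mor}.

\begin{definition}
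A point $x$ is stationary for (M), with multiplier $u=(u_1,\dots,u_m)$, if
\begin{equation}\label{stat}
0\in\partial f(x)+\nabla s(x)+\sum_{i=1}^mB_i^Tu_i,\qquad \|u_i\|\le1,\qquad r_i(x)=\|r_i(x)\|\,u_i .
\end{equation}
\end{definition}

The last two conditions say that $u_i$ is a subgradient of the norm at $r_i(x)$. Local minimizers are stationary by the sum rule \cite{Mor}. If $\partial f(x)=\hat\partial f(x)$, then \eqref{stat} implies $0\in\hat\partial F(x)$, since Fr\'echet subgradients can be added.

Near a given point, $\|\cdot\|_0$ and the rank are constant on a smooth manifold and larger by at least one off it. Their Fr\'echet subdifferentials are therefore the normal spaces
\begin{equation}\label{normal}
\hat\partial\|\cdot\|_0(x)=\{\zeta:\zeta_jx_j=0\ \text{for all }j\},\qquad
\hat\partial\rank(X)=\{Z:Z^TX=0,\ ZX^T=0\}.
\end{equation}
Both have closed graph. Hence these functions satisfy (C) and $\partial f=\hat\partial f$.

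\subsection{Semi-algebraic curves and the {\L}ojasiewicz inequality}
A set is semi-algebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semi-algebraic if its graph is. A \emph{curve} will mean a semi-algebraic map on a half-line $(t_0,\infty)$, and statements about curves refer to large $t$. We use three standard facts \cite{BCR,DM}.
\begin{enumerate}
\item[(P1)] Sets and maps defined from semi-algebraic ones by first-order formulas are semi-algebraic. A semi-algebraic subset of $\RR$ is a finite union of points and intervals.
\item[(P2)] A semi-algebraic family of nonempty sets has a semi-algebraic selection.
\item[(P3)] A real-valued curve $h$ is $C^1$. Either it vanishes for large $t$, or $h(t)=at^q(1+o(1))$ and $th'(t)=at^q(q+o(1))$ with $a\ne0$ and $q\in\mathbb Q$.
\end{enumerate}
Subtracting the limit and applying (P3), we see that a bounded curve $\pi$ satisfies
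\begin{equation}\label{flat}
t\|\pi'(t)\|=O(t^{-\omega})\quad\text{for some }\omega>0.
\end{equation}
The next two lemmas are forms of the classical {\L}ojasiewicz argument; compare \cite{Kur,BST}.

\begin{lemma}[{\L}ojasiewicz inequality]\label{Loj}
Let $w:\Gamma\to\RR$, $S:\Gamma\to[0,\infty)$ and $\pi:\Gamma\to\RR^q$ be semi-algebraic, with $\pi$ bounded. Suppose that $|w'|\le S\|\pi'\|$ along every curve in $\Gamma$. Then there is $\vartheta\in[\frac12,1)$ such that $|w|^\vartheta\le S$ wherever $|w|$ is small enough.
\end{lemma}
\begin{proof}
By (P1), the set $\{|w|=1/t\}$ is either empty for all large $t$, and there is nothing to prove, or nonempty for all large $t$. In the second case let $\psi(t)$ be the infimum of $S$ on it. By (P2) there is a curve with $|w|=1/t$ and $S\le\psi(t)+1/t$. Then \eqref{flat} gives $t^{-2}\le C(\psi(t)+1/t)t^{-1-\omega}$. So $\psi(t)\ge t^{-\vartheta}$ for large $t$ whenever $1-\omega<\vartheta<1$.
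\end{proof}

\begin{lemma}[Summability]\label{sum}
Let $w_k>0$, $\ell_k\ge0$, $\mu_k\gtrsim1$ and $\vartheta\in(0,1)$. If $\mu_k\ell_k^2\lesssim w_{k-1}-w_k$ and $w_k^\vartheta\lesssim\mu_k\ell_k$ for large $k$, then $\sum_k\ell_k<\infty$.
\end{lemma}
\begin{proof}
If $w_k\ge w_{k-1}/2$, then $\ell_k\lesssim(w_{k-1}-w_k)/w_{k-1}^\vartheta\lesssim w_{k-1}^{1-\vartheta}-w_k^{1-\vartheta}$. Otherwise $\ell_k\lesssim\sqrt{w_{k-1}}\le4(\sqrt{w_{k-1}}-\sqrt{w_k})$. Both bounds telescope, since $w_k$ is eventually nonincreasing.
\end{proof}

\section{The proposed algorithm}
Setting $\epsilon=0$ in the auxiliary problem of \cite{ZSC}, and dropping the upper bound on the weights, gives
\begin{equation*}
(AM_0)\qquad\Min\Psi(x,y):=f(x)+\underbrace{s(x)+\sum_{i=1}^my_i\|r_i(x)\|^2}_{H(x,y)}+\underbrace{\sum_{i=1}^m\frac1{4y_i}}_{g(y)},
\end{equation*}
where $g=+\infty$ outside $(0,\infty)^m$. We have $F(x)=\inf_y\Psi(x,y)$, but the infimum is not attained if a residual vanishes. The map $\nabla_xH(\cdot,y)$ is Lipschitz with constant
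$$L(y):=L_s+2\|B\|_{\rm op}^2\|y\|_\infty .$$
We keep the $x$-step of PL-IRLS:
\begin{equation}\label{xk}
x^{k+1}\in\prox^f_{c_k}\Big(x^k-\frac1{c_k}\nabla_xH(x^k,y^k)\Big).
\end{equation}

Exact minimization in $y$ fails even when it is well defined. Take $x=(t,w)$, $f=0$, $s=t^2/2$, $r_1=w$, and $t_0,w_0>0$. With $y^k=1/(2|w_k|)$ and $c_k\ge L(y^k)=1+1/|w_k|$, we get $w_{k+1}=w_k-1/c_k>0$. Hence $\sum_k1/c_k\le w_0$, and $t_{k+1}=(1-1/c_k)t_k$ has a positive limit. The only stationary point is the origin.

We use the $y$-step of PALM instead. Since $H$ is affine in $y$, it minimizes $\Psi(x^{k+1},y)+\frac{d_k}2\|y-y^k\|^2$. Thus $y_i^{k+1}$ is the unique positive solution of
\begin{equation}\label{yk}
d_k(y_i^{k+1}-y_i^k)=\frac1{4(y_i^{k+1})^2}-\|r_i(x^{k+1})\|^2,\qquad i=1,\dots,m.
\end{equation}
We call the resulting algorithm PL-IRLS$_0$:
\begin{enumerate}
\item Choose $x^0\in\dom f$, $y^0\in(0,\infty)^m$ and $\gamma>1$.
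\item For $k=0,1,\dots$:
\begin{enumerate}
\item choose $c_k\ge\gamma L(y^k)$ and compute $x^{k+1}$ from \eqref{xk};
\item choose $d_k>0$ and compute $y^{k+1}$ from \eqref{yk}.
\end{enumerate}
\end{enumerate}
Our default rule for the step parameters is
\begin{equation*}
(R)\qquad c_k=\gamma L(y^k),\qquad d_k=c_k/\|y^k\|^2 .
\end{equation*}
More generally, we consider the conditions
$$
(S1)\ \ c_k\lesssim d_k\|y^k\|^2,\qquad (S2)\ \ T_k:=\sum_{j<k}\frac1{d_j}\to\infty,\qquad (S3)\ \ d_k\|y^k\|^2\lesssim c_k .
$$

\textbf{Remark:} If $\{x^k\}$ is bounded, then $\|y^k\|\gtrsim1$ by Lemma \ref{basic}(i) below, and so $L(y^k)\asymp\|y^k\|$. Hence (R) satisfies all three conditions. So does a constant $d_k$ with $c_k=\gamma L(y^k)+\|y^k\|^2$. A constant $d_k$ with $c_k=\gamma L(y^k)$ satisfies (S1) and (S2).

\section{Convergence analysis}
In this section $f$ and $s$ are semi-algebraic. The proof has three steps.
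\begin{enumerate}
\item We split subgradients and steps into a radial part, along $y$, and an angular part, which includes $x$. The radial part obeys an exact identity.
\item We show that either the weights stay bounded, or $\Psi$ approaches its limit like a fixed power of $\|y\|$. In both cases the angular steps and the inward radial steps are summable.
\item A multiplier estimate of norm greater than one makes a weight decrease. Step 2 prevents this from persisting, which gives stationarity.
\end{enumerate}

\subsection{Objective function properties}
Fix $\tau>0$ and $\Psi_*\in\RR$, and consider the semi-algebraic set
$$\Gamma:=\{(x,y,\xi,\eta):\ \|x\|\le\tau,\ \|y\|\ge1/\tau,\ \Psi_*<\Psi(x,y)<\infty,\ (\xi,\eta)\in\hat\partial\Psi(x,y)\}.$$
Let $\eta^\perp$ be the component of $\eta$ orthogonal to $y$. On $\Gamma$ define
$$v:=\Psi-\Psi_*,\quad\rho:=\|y\|,\quad z:=y/\rho,\quad\pi:=(x,z),\quad P:=-\langle\eta,y\rangle,\quad G:=\|\xi\|+\rho\|\eta^\perp\|.$$
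The map $\pi$ is bounded. Along a curve in $\Gamma$, the definition of $\hat\partial\Psi$ gives $v(t+h)-v(t)\ge h(\langle\xi,x'\rangle+\langle\eta,y'\rangle)+o(h)$ for both signs of $h$. Hence $v'=\langle\xi,x'\rangle+\langle\eta,y'\rangle$. Since $y'=\rho'z+\rho z'$ and $z'\perp z$, we obtain
\begin{equation}\label{chain}
|v'+P\rho'/\rho|\le G\|\pi'\|.
\end{equation}
The following consequences are nonsmooth counterparts of estimates in \cite{KMP}. For \eqref{rad}, compare also \cite[Lemma 4.2]{Ding}.

\begin{lemma}[Inequalities at infinity]\label{geo}
The following hold on $\Gamma$.
\begin{enumerate}
\item[(i)] There are a positive integer $N$ and $\vartheta\in(0,1)$ such that, for each $K>0$, we have $v^\vartheta\le G+|P|$ wherever $v\rho^N\le K$ and $v$ is small enough.
\item[(ii)] Let $l>0$ be rational, $K>0$ and $E:=v\rho^l$. There is a rational $\sigma\in(0,\frac18]$ such that
\begin{equation}\label{rad}
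|\rho^lP-lE|\le\rho^{-4\sigma}(1+\rho^lG)
\end{equation}
wherever $E\le K$ and $\rho$ is large enough. For each $E_*\in(0,K)$ there are $\vartheta\in[\frac12,1)$ and $C$ such that
\begin{equation}\label{KLE}
|E-E_*|^\vartheta\le C(\rho^lG+\rho^{-\sigma})
\end{equation}
wherever $\rho$ is large enough and $|E-E_*|$ is small enough.
\item[(iii)] For each $K>0$ there are a finite set $\mathcal L$ of positive rationals and $C>0$ with the following property. If $G+|P|\le Kv$, $\rho\ge C$ and $v\le1/C$, then $1/C\le v\rho^l\le C$ for some $l\in\mathcal L$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{(i)} By \eqref{chain}, $|v'|\le G\|\pi'\|+\rho|P|\,|(1/\rho)'|$. Lemma \ref{Loj}, with the bounded map $(\pi,1/\rho)$, gives $v^{\vartheta_0}\le(1+\rho)(G+|P|)$ for small $v$, where $\vartheta_0<1$. Choose $N$ and $\vartheta$ with $\vartheta_0+1/N<\vartheta<1$, and use $\rho\le(K/v)^{1/N}$.

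\textit{(ii)} Multiplying \eqref{chain} by $\rho^l$ gives
\begin{equation}\label{chainE}
|E'+(\rho^lP-lE)\rho'/\rho|\le\rho^lG\|\pi'\|.
\end{equation}
Let $Q:=|\rho^lP-lE|/(1+\rho^lG)$. Let $q(t)$ be the supremum of $\min\{1,Q\}$ over the points with $\rho=t$ and $E\le K$, where $\sup\emptyset=0$. Unless $q$ vanishes for large $t$, there is a curve with $\rho=t$, $E\le K$ and $Q\ge q(t)/2$. By \eqref{chainE} and \eqref{flat},
$$q(t)/2\le t|E'|+t\|\pi'\|=O(t^{-\omega}).$$
Thus \eqref{rad} holds if $4\sigma<\omega$ and $\rho\ge R$, for some $R\ge1$. Along any curve in $\{E\le K,\ \rho\ge R\}$, \eqref{chainE} and \eqref{rad} give
$$|E'|\le\rho^lG\|\pi'\|+\sigma^{-1}\rho^{-3\sigma}(1+\rho^lG)\,|(\rho^{-\sigma})'|.$$
Now \eqref{KLE} follows from Lemma \ref{Loj} with $w=E-E_*$ and the bounded map $(\pi,\rho^{-\sigma})$.

\textit{(iii)} Let $\Gamma_K:=\{G+|P|\le Kv\}$, and take a curve in $\Gamma_K$ with $\rho\to\infty$ and $v\to0$. By (P3), there is a rational $l>0$ such that $v\rho^l$ has a finite positive limit. Multiplying \eqref{chain} by $t/v$ and using (P3) and \eqref{flat}, we get $P/v\to l$.

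Let $\mathcal L$ be the set of real $l$ such that, for every $t>0$, some point of $\Gamma_K$ has $\rho\ge t$, $v\le1/t$ and $|P/v-l|\le1/t$. By (P2) and the previous paragraph, its elements are positive rationals. It is semi-algebraic, and hence finite.

Suppose the assertion fails for every $C$. Then (P2) gives a curve in $\Gamma_K$ with $\rho\ge t$, $v\le1/t$ and $v\rho^l\notin[1/t,t]$ for all $l\in\mathcal L$. The exponent attached to this curve in the first paragraph belongs to $\mathcal L$, a contradiction.
\end{proof}

\subsection{Iteration sequences}
Let $\{(x^k,y^k)\}$ be generated by PL-IRLS$_0$, with $\{x^k\}$ bounded. Put $\Psi_k:=\Psi(x^k,y^k)$, $\rho_k:=\|y^k\|$ and $z^k:=y^k/\rho_k$. For $k\ge1$ write
$$y^k-y^{k-1}=\rho_k(\beta_kz^k+p^k),\qquad p^k\perp z^k,$$
and set
$$\lambda_k:=d_{k-1}\rho_k^2,\qquad\alpha_k:=\Big(\frac{c_{k-1}}{\lambda_k}\|x^k-x^{k-1}\|^2+\|p^k\|^2\Big)^{1/2}.$$
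Thus $\beta_k$ is the signed radial step and $\alpha_k$ is the angular step. Note that
\begin{equation}\label{ratio}
y^{k-1}=\rho_k\big((1-\beta_k)z^k-p^k\big),\qquad\rho_{k-1}^2=\rho_k^2\big((1-\beta_k)^2+\|p^k\|^2\big).
\end{equation}
The optimality condition for \eqref{xk} gives
$$\zeta^k:=c_{k-1}(x^{k-1}-x^k)-\nabla_xH(x^{k-1},y^{k-1})\in\hat\partial f(x^k).$$
Together with \eqref{yk}, this shows that $(\xi^k,\eta^k)\in\hat\partial\Psi(x^k,y^k)$, where
\begin{equation}\label{subg}
\xi^k:=\zeta^k+\nabla_xH(x^k,y^k),\qquad\eta^k:=\nabla_y\Psi(x^k,y^k)=-d_{k-1}(y^k-y^{k-1}).
\end{equation}
We write $P_k$ and $G_k$ for the corresponding values of $P$ and $G$.

\begin{lemma}[Basic properties]\label{basic}
Let $\kappa_0:=(\gamma-1)/(2\gamma)$.
\begin{enumerate}
\item[(i)] The values $\Psi_k$ decrease to a finite limit $\Psi_*$, and $\rho_k\gtrsim1$. With $v_k:=\Psi_k-\Psi_*$,
\begin{equation}\label{dec}
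v_{k-1}-v_k\ge\lambda_k(\kappa_0\alpha_k^2+\beta_k^2).
\end{equation}
\item[(ii)] Under (S1), $\rho_k/\rho_{k-1}\to1$, $\rho_k\lesssim c_{k-1}\lesssim\lambda_k$, and $\alpha_k+|\beta_k|=o(\rho_k^{-1/2})$.
\item[(iii)] Under (S1),
\begin{equation}\label{err}
P_k=\lambda_k\beta_k,\qquad G_k\lesssim\lambda_k(\alpha_k+\rho_k^{-1/2}|\beta_k|).
\end{equation}
\item[(iv)] For all $i$ and $k$, $(y_i^k)^3\le(y_i^0)^3+\frac34T_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{(i)} Compare $x^k$ with $x^{k-1}$ in the minimization defining \eqref{xk}, and use the Lipschitz bound on $\nabla_xH$. This shows that the $x$-step lowers $\Psi$ by at least
$$\tfrac12\big(c_{k-1}-L(y^{k-1})\big)\|x^k-x^{k-1}\|^2\ge\kappa_0c_{k-1}\|x^k-x^{k-1}\|^2.$$
By convexity in $y$, the $y$-step lowers $\Psi$ by at least
$$\langle\eta^k,y^{k-1}-y^k\rangle=d_{k-1}\|y^k-y^{k-1}\|^2=\lambda_k(\beta_k^2+\|p^k\|^2).$$
Since $f+s$ is bounded below on $\{x^k\}$, the limit $\Psi_*$ is finite, \eqref{dec} holds, and
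\begin{equation}\label{energy}
\sum_iy_i^k\|r_i(x^k)\|^2+g(y^k)\lesssim1.
\end{equation}
The bound on $g(y^k)$ gives $\rho_k\gtrsim1$.

\textit{(ii)} By (S1), $d_{k-1}\rho_{k-1}^2\gtrsim c_{k-1}\gtrsim\rho_{k-1}\gtrsim1$. Hence $\|y^k-y^{k-1}\|^2/\rho_{k-1}^2\lesssim v_{k-1}-v_k\to0$. This proves the first two claims. The third follows from \eqref{dec}.

\textit{(iii)} By \eqref{subg}, $P_k=\lambda_k\beta_k$ and $\rho_k\|(\eta^k)^\perp\|=\lambda_k\|p^k\|$. The residuals are bounded, and $y_i^k\|r_i(x^k)\|\lesssim\rho_k^{1/2}$ by \eqref{energy}. Therefore
\begin{align*}
\|\xi^k\|&\le2c_{k-1}\|x^k-x^{k-1}\|+2\Big\|\sum_i(\beta_ky_i^k+\rho_kp_i^k)B_i^Tr_i(x^k)\Big\|\\
&\lesssim(c_{k-1}\lambda_k)^{1/2}\alpha_k+\rho_k^{1/2}|\beta_k|+\rho_k\alpha_k,
\end{align*}
and (ii) gives the claim.

\textit{(iv)} If $y_i^{k+1}\ge y_i^k$, then \eqref{yk} gives $(y_i^{k+1})^3-(y_i^k)^3\le3(y_i^{k+1})^2(y_i^{k+1}-y_i^k)\le3/(4d_k)$. Otherwise the left side is negative. Now sum over $k$.
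\end{proof}

From now on $\Gamma$ is defined with this $\Psi_*$, and with $\tau$ so large that $(x^k,y^k,\xi^k,\eta^k)\in\Gamma$ whenever $v_k>0$. The coefficient of $\lambda_k\beta_k^2$ in \eqref{dec} and that of $\lambda_k\beta_k$ in \eqref{err} are both exactly one. This produces the cancellation in the next lemma.

\begin{lemma}[Control function]\label{control}
Assume (S1). Fix a rational $l>0$ and $K>1$, take $\sigma$ from Lemma \ref{geo}(ii), and put
$$E_k:=v_k\rho_k^l,\qquad\mu_k:=\lambda_k\rho_k^l,\qquad t_k:=\rho_k^{-\sigma},\qquad W_k:=E_k+t_k^2 .$$
For all large $k$ with $1/K\le E_k\le K$,
\begin{gather}
\mu_k\beta_k=lE_k+O\big(t_k^4(1+\mu_k\alpha_k)\big),\qquad\rho_k^lG_k\lesssim\mu_k\alpha_k+t_k,\label{speed}\\
(\mu_k\alpha_k+t_k)^2\lesssim\mu_k(W_{k-1}-W_k).\label{Wdec}
\end{gather}
\end{lemma}
\begin{proof}
We drop the index $k$ and write $a:=\mu\alpha$. Since $v\to0$, we have $\rho\to\infty$ and $t\to0$ along the indices considered. As $\sigma\le\frac18$, Lemma \ref{basic}(ii) gives $\alpha+|\beta|\le\rho^{-1/2}\le t^4$.

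By \eqref{err}, $\rho^lP=\mu\beta$ and $\rho^lG\lesssim a+t^4\mu|\beta|$. So \eqref{rad} gives $|\mu\beta-lE|\lesssim t^4(1+a+\mu|\beta|)$. Absorbing the last term, we get $\mu|\beta|\lesssim1+a$, and \eqref{speed} follows. We also have $\mu(\alpha^2+\beta^2)\lesssim t^4(1+a)$.

By \eqref{ratio}, $\rho_{k-1}\ge(1-\beta)\rho$. With \eqref{dec} this yields
$$\mu E_{k-1}\ge\big(\mu E+\kappa_0a^2+(\mu\beta)^2\big)(1-\beta)^l .$$
Expand $(1-\beta)^l=1-l\beta+O(\beta^2)$ and use \eqref{speed}:
\begin{align*}
\mu(E_{k-1}-E)&\ge\kappa_0a^2+\mu\beta(\mu\beta-lE)-O\big(t^4(1+a)^2\big)\\
&\ge\kappa_0a^2-O\big(t^4(1+a)^2\big).
\end{align*}
Next, \eqref{ratio} and the inequality $h^{-\sigma}\ge1-\sigma(h-1)$ for $h>0$ give
$$\mu(t_{k-1}^2-t^2)\ge\sigma t^2\mu(2\beta-\beta^2-\alpha^2)\ge2\sigma lEt^2-O\big(t^4(1+a)\big).$$
Adding the two estimates, we find
$$\mu(W_{k-1}-W)\ge\kappa_0a^2+\frac{2\sigma l}{K}t^2-O(t^4+t^4a^2).$$
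This implies \eqref{Wdec} once $t$ is small.
\end{proof}

\begin{lemma}[Dichotomy]\label{dich}
Assume (S1) and (S2). Then $\sum_k(\alpha_k+\beta_k^-)<\infty$, and one of the following holds.
\begin{enumerate}
\item[(I)] The weights are bounded, and $v_k^2\lesssim\lambda_k(v_{k-1}-v_k)$ for large $k$.
\item[(II)] There are a rational $l\ge1$ and $E_*\in(0,\infty)$ such that
\begin{equation}\label{power}
v_k\rho_k^l\to E_*,\qquad\rho_k^{l+2}/T_k\to l(l+2)E_*,
\end{equation}
and \eqref{speed} holds for all large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
If some $v_k$ vanishes, the sequence is eventually constant by \eqref{dec}, and (I) holds. So assume that $v_k>0$ for all $k$.

\textit{Step 1. For each rational $l>0$, the sequence $E_k=v_k\rho_k^l$ has a limit in $[0,\infty]$.}
Suppose that $\liminf E_k<A_1<A_2<\limsup E_k$. By Lemma \ref{basic}(i) and (ii), $E_k\le2E_{k-1}$ for large $k$. Hence there are arbitrarily large $i<j$ with
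$$A_1/2\le E_i<A_1,\qquad E_j>A_2,\qquad A_1\le E_k\le2A_2\quad(i<k\le j).$$
Lemma \ref{control}, with $[A_1,2A_2]\subset[1/K,K]$, gives $A_2<W_j\le W_i<A_1+t_i^2$. But $E_i\ge A_1/2$ and $v_i\to0$ force $t_i\to0$, a contradiction.

\textit{Step 2. Let $N$ be as in Lemma \ref{geo}(i), and suppose that $\lim v_k\rho_k^N<\infty$.}
Put $\ell_k:=\alpha_k+|\beta_k|$. Lemma \ref{geo}(i) and \eqref{err} give $v_k^\vartheta\lesssim\lambda_k\ell_k$ for large $k$, and \eqref{dec} gives $\lambda_k\ell_k^2\lesssim v_{k-1}-v_k$. By Lemma \ref{sum}, $\sum\ell_k<\infty$. By \eqref{ratio}, $\log\rho_k$ then converges. Finally, $v_k^2\lesssim\lambda_k^2\ell_k^2\lesssim\lambda_k(v_{k-1}-v_k)$. Thus (I) holds.

\textit{Step 3. Suppose instead that $v_k\rho_k^N\to\infty$.}
Then $\rho_k\to\infty$, and $v_{k-1}\rho_{k-1}^N<v_k\rho_k^N$ for infinitely many $k$. For large such $k$, \eqref{dec} and \eqref{ratio} give
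$$\lambda_k(\alpha_k+|\beta_k|)^2\lesssim v_{k-1}-v_k\le v_k\big((1-\beta_k)^{-N}-1\big)\lesssim v_k|\beta_k| .$$
So $G_k+|P_k|\lesssim v_k$ for these $k$, by \eqref{err}. By Lemma \ref{geo}(iii), there is a rational $l>0$ such that $v_k\rho_k^l\in[1/C,C]$ infinitely often. By Step 1, $E_k=v_k\rho_k^l\to E_*\in(0,\infty)$.

Choose $K$ with $1/K<E_*<K$. Then Lemma \ref{control} applies to all large $k$. So $w_k:=W_k-E_*$ eventually decreases strictly to zero, and is positive. By \eqref{KLE}, \eqref{speed} and $\vartheta\ge\frac12$,
$$w_k^\vartheta\le|E_k-E_*|^\vartheta+t_k^{2\vartheta}\lesssim\mu_k\alpha_k+t_k .$$
In view of \eqref{Wdec}, Lemma \ref{sum} applies with $\ell_k=\alpha_k+t_k/\mu_k$. Hence $\sum\alpha_k<\infty$. Moreover, \eqref{speed} gives $\mu_k\beta_k\ge-\mu_k\alpha_k$ for large $k$, so $\sum\beta_k^-<\infty$.

It remains to find the growth of $Z_k:=\rho_k^{l+2}$. By \eqref{ratio} and \eqref{speed},
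$$Z_{k-1}=Z_k\big(1-(l+2)\beta_k+O(\alpha_k^2+\beta_k^2)\big),\qquad\beta_k=\frac{lE_*+o(1)}{\mu_k}+O(\alpha_k).$$
We have $Z_k/\mu_k=T_k-T_{k-1}$, and $\sum\beta_k^2<\infty$ by \eqref{dec}. Therefore
$$(1+\delta_k)Z_k-Z_{k-1}=\big(l(l+2)E_*+o(1)\big)(T_k-T_{k-1}),\qquad\sum_k|\delta_k|<\infty .$$
Multiply by $\prod_{k_0\le j<k}(1+\delta_j)$, which has a finite positive limit when $k_0$ is large, and sum over $k$. The left side telescopes. Since $T_k\to\infty$, we obtain \eqref{power}. Lemma \ref{basic}(iv) then forces $l\ge1$.
\end{proof}

\subsection{Convergence to a stationary point}
\begin{theorem}[Main result]\label{main}
Let $f$ and $s$ be semi-algebraic and satisfy (A)--(C). Let $\{(x^k,y^k)\}$ be generated by PL-IRLS$_0$ under (S1) and (S2), and suppose that $\{x^k\}$ is bounded.
\begin{enumerate}
\item[(i)] The sequence $\{x^k\}$ has a limit point $x^*$ that is stationary for (M), with a multiplier $u$ such that
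\begin{equation}\label{cube}
\lim_{k\to\infty}\frac{(y_i^k)^3}{T_k}=\frac34\big(1-\|u_i\|^2\big),\qquad i=1,\dots,m.
\end{equation}
If $f$ is convex or continuous on its domain, then $\Psi_*=F(x^*)$.
\item[(ii)] If (S3) also holds, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*$.
\item[(iii)] Under rule (R), all of the above holds and $F(x^k)\le\Psi_k\le\Psi_*+O(k^{-1/2})$.
\end{enumerate}
\end{theorem}

Since $F(x^k)\le\Psi_k\le\Psi_0$, the sequence $\{x^k\}$ is bounded whenever $F$ is coercive.

\begin{proof}
\textit{(i)} The numbers $e_k:=\alpha_k+\beta_k^-+\lambda_k\beta_k^2$ are summable, by Lemma \ref{dich} and \eqref{dec}. On the other hand, Lemma \ref{basic}(iv) and (S2) give
$$\sum_k\frac1{\lambda_k\rho_k}=\sum_k\frac{T_k-T_{k-1}}{\rho_k^3}\gtrsim\sum_k\frac{T_k-T_{k-1}}{1+T_k}=\infty .$$
Hence $\lambda_k\rho_ke_k\to0$ along an infinite set $J$ of indices. Along $J$ we have $\lambda_k\alpha_k\to0$ and $\lambda_k\beta_k\to0$. By \eqref{err} and the bound $\rho_k\|\eta^k\|\le G_k+|P_k|$, it follows that $P_k$, $\xi^k$ and $\eta^k$ tend to zero along $J$.

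Put $u_i^k:=2y_i^kr_i(x^k)$. Multiplying the equation \eqref{yk} for $y_i^k$ by $4(y_i^k)^2$ gives
\begin{equation}\label{mult}
1-\|u_i^k\|^2=4\lambda_k\rho_k(z_i^k)^2(\beta_kz_i^k+p_i^k)\ge-4\lambda_k\rho_ke_k .
\end{equation}
After shrinking $J$, we may thus assume that $x^k\to x^*$ and $u_i^k\to u_i$ along $J$, with $\|u_i\|\le1$. Since $\eta^k\to0$, we have $1/(2y_i^k)\to\|r_i(x^*)\|$. The identity $r_i(x^k)=u_i^k/(2y_i^k)$ then gives $r_i(x^*)=\|r_i(x^*)\|u_i$. Also, along $J$,
$$\zeta^k=\xi^k-\nabla s(x^k)-\sum_iB_i^Tu_i^k\ \longrightarrow\ -\nabla s(x^*)-\sum_iB_i^Tu_i .$$
The values $f(x^k)\le\Psi_0-s(x^k)$ are bounded above, so (C) yields \eqref{stat}.

By the definition of $P_k$, we have $\sum_iy_i^k\|r_i(x^k)\|^2=g(y^k)-P_k$. Hence
$$\Psi_k=f(x^k)+s(x^k)+2g(y^k)-P_k,$$
and $2g(y^k)\to\sum_i\|r_i(x^*)\|$ along $J$. If $f$ is continuous on its domain, then $f(x^k)\to f(x^*)$ along $J$. The same holds for convex $f$, because the subgradients $\zeta^k$ are bounded along $J$. In both cases $\Psi_*=F(x^*)$.

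We turn to \eqref{cube}. By \eqref{ratio}, $\|z^k-z^{k-1}\|\lesssim\alpha_k$ for large $k$, so the whole sequence $z^k$ converges. By \eqref{mult},
$$1-\|u_i\|^2=\lim_{k\in J}4\lambda_k\rho_k\beta_k(z_i^k)^3 .$$
It therefore suffices to show that $\lim_k\rho_k^3/T_k=3\lim_{k\in J}\lambda_k\rho_k\beta_k$. In case (I) both sides are zero. In case (II), \eqref{power} and \eqref{speed} give
$$\frac{\rho_k^3}{T_k}=\rho_k^{1-l}\big(l(l+2)E_*+o(1)\big),\qquad\lambda_k\rho_k\beta_k=\rho_k^{1-l}\big(lE_*+o(1)\big)+O(\lambda_k\rho_k\alpha_k).$$
The two limits are $3E_*$ and $E_*$ if $l=1$, and both are zero if $l>1$.

\textit{(ii)} By (S3) and Lemma \ref{basic}(ii), $\lambda_k\lesssim c_{k-1}$. So $\|x^k-x^{k-1}\|\lesssim\alpha_k$, which is summable.

\textit{(iii)} Under (R) we have $\lambda_k\asymp\rho_k\asymp1/d_k$. In case (I), $\sum v_k^2<\infty$. As $v_k$ is nonincreasing, $v_k=O(k^{-1/2})$. In case (II), $T_{k+1}-T_k\asymp\rho_k\asymp T_k^{1/(l+2)}$, so the increments of $T_k^{(l+1)/(l+2)}$ are $\asymp1$. Consequently
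\begin{equation}\label{rate}
\rho_k\asymp k^{1/(l+1)},\qquad v_k\asymp k^{-l/(l+1)},
\end{equation}
and $l\ge1$ gives the claim.
\end{proof}

\textbf{Remark:} Formula \eqref{cube} also identifies the multiplier that is selected. Let $I:=\{i:r_i(x^*)=0\}$, and suppose that $\|u_i\|<1$ for $i\in I$. If $\sum_{i\in I}B_i^Th_i=0$, then $\sum_{i\in I}\langle h_i,r_i(x^k)\rangle=0$ for all $k$. Multiplying by $T_k^{1/3}$ and passing to the limit along $J$ gives
$$\sum_{i\in I}\langle h_i,u_i\rangle(1-\|u_i\|^2)^{-1/3}=0.$$
So $(u_i)_{i\in I}$ maximizes the concave function $\sum_{i\in I}(1-\|u_i\|^2)^{2/3}$ among all families in the unit balls with the same value of $\sum_{i\in I}B_i^Tu_i$.

\textbf{Remark:} For constant $d_k$ with $c_k=\gamma L(y^k)$, we obtain part (i) only. We do not know whether the whole sequence always converges for that choice.

\subsection{Sharpness}
The exponent $\frac12$ cannot be improved by choosing the weights differently.

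\begin{proposition}\label{lower}
For each $q>\frac12$ there are a convex semi-algebraic instance of (M) and a point $x^0$ with the following property. For any positive weights $y^k$ and any $c_k\ge L(y^k)$, the sequence \eqref{xk} does not satisfy $F(x^k)-\min F=O(k^{-q})$.
\end{proposition}
\begin{proof}
We may assume $q<1$. Take $x=(t,w)$, $f=t^N/N$ with $N\ge4$ even, $s=-w/2$, $r_1=w$ and $x^0=(1,0)$. Then $\min F=0$, and the iterates $x^k=(t_k,w_k)$ satisfy
$$w_{k+1}=\Big(1-\frac{2y^k}{c_k}\Big)w_k+\frac1{2c_k}\ge\frac1{2c_k},\qquad t_k-t_{k+1}=\frac{t_{k+1}^{N-1}}{c_k}.$$
Thus $1/c_k\le4F(x^{k+1})$ and $0<t_{k+1}<t_k$. By convexity of $t\mapsto t^{2-N}$,
$$t_{k+1}^{2-N}-t_k^{2-N}\le(N-2)/c_k\le4(N-2)F(x^{k+1}).$$
If $F(x^k)=O(k^{-q})$, then $t_k^{2-N}=O(k^{1-q})$, and so $F(x^k)\ge t_k^N/N\gtrsim k^{-(1-q)N/(N-2)}$. This forces $q\le N/(2N-2)$, which is false for large $N$.
\end{proof}

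Multi-block PALM allows a separate parameter $d_{k,i}$ for each weight. If $d_{k,i}\asymp d_k$, the usual sufficient decrease and relative error bounds change only by constant factors. However, the identity $P_k=\lambda_k\beta_k$ is lost, and the conclusion can fail.

\begin{proposition}\label{osc}
There is a coercive semi-algebraic instance of (M), with $n=3$ and $m=2$, with the following property. Let $c_k$ and $d_k$ be given by (R) with $\gamma=2$. For a suitable starting point and suitable $d_{k,i}\in\{d_k,100d_k\}$ used in \eqref{yk}, the sequence $\{x^k\}$ is bounded and does not converge.
\end{proposition}
\begin{proof}
Let $x=(t,w_1,w_2)$, and let $f$ be the indicator of $\{\frac13\le t\le\frac23\}$. Put $s=-tw_1-(1-t)w_2$, $r_i=w_i$ and $L_s=2$, so that $c_k=4(1+\|y^k\|_\infty)$. Start from $t^0=\frac12$, $y_i^0=Y$ and $w_i^0=1/(4Y)$. We claim that for large $Y$, and any choice of the $d_{k,i}$,
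\begin{equation}\label{inv}
y_i^k\ge Y,\qquad 0.3\le2y_i^kw_i^k\le0.7,\qquad 1/300\le(y_1^k/y_2^k)^3\le300 .
\end{equation}
Assume this at step $k$. Then $a_i:=2y_i^k/c_k\in[\frac1{28},\frac12]$. The number $2y_i^kw_i^{k+1}$ is a convex combination of $2y_i^kw_i^k$ and one of $t^k$, $1-t^k$, with coefficient $a_i$ on the latter. So it lies in $[0.301,0.699]$. By \eqref{yk}, $1<y_i^{k+1}/y_i^k\le1+O(Y^{-2})$. This gives the first two claims at step $k+1$. Using \eqref{yk} again, $4d_{k,i}(y_i^{k+1})^2(y_i^{k+1}-y_i^k)\in[0.51,0.91]$. Hence
\begin{equation}\label{inc}
\tfrac13\le d_{k,i}\big((y_i^{k+1})^3-(y_i^k)^3\big)\le1,
\end{equation}
which gives the third claim. Since $1/d_{k,i}\asymp y_i^k$, it also gives $y_i^k\asymp\sqrt k$. Thus $\sum_k1/(c_ky_i^k)=\infty$.

Suppose that from some index on we take $d_{k,1}=100d_k$ and $d_{k,2}=d_k$. By \eqref{inc} and $100/3>27$, eventually $y_2^k\ge3y_1^k$. Then \eqref{inv} gives $w_1^k-w_2^k\ge1/(30y_1^k)$. Now $t^{k+1}$ is the projection of $t^k+(w_1^k-w_2^k)/c_k$ onto $[\frac13,\frac23]$. So $t^k$ reaches $\frac23$ in finitely many steps. At that moment exchange the two parameters. By symmetry, $t^k$ later reaches $\frac13$. Repeating this forever gives the required sequence.
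\end{proof}

\section{Extension}
We treat two generalizations from \cite{ZSC}, the second of which was left there as future work. Apart from Lemma \ref{basic}(iv) and its consequence $l\ge1$, Lemmas \ref{geo}--\ref{dich} use only the following about $g$: it is semi-algebraic and nonnegative, it is convex and $C^1$ on its open domain, and its sublevel sets stay away from the origin.

The first problem is
\begin{equation*}
(GM)\qquad\Min F_\nu(x):=f(x)+s(x)+\sum_{i=1}^m\|r_i(x)\|^\nu,
\end{equation*}
with $\nu\in(0,1)$ rational. Put $\theta:=\nu/(2-\nu)$ and $g(y):=\theta^{-1}(\nu/2)^{1+\theta}\sum_iy_i^{-\theta}$. Then $F_\nu=\inf_y\Psi(\cdot,y)$, and the weight step becomes
\begin{equation}\label{ynu}
d_k(y_i^{k+1}-y_i^k)=\Big(\frac\nu{2y_i^{k+1}}\Big)^{1+\theta}-\|r_i(x^{k+1})\|^2 .
\end{equation}

\begin{theorem}\label{main2}
Let $f$ and $s$ be semi-algebraic and satisfy (A) and (B), with $f$ locally Lipschitz on $\RR^n$. Every bounded sequence $\{x^k\}$ generated by \eqref{xk}, \eqref{ynu} and (R) has finite length. Its limit satisfies
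$$0\in\partial f(x^*)+\nabla s(x^*)+\sum_iB_i^Tu_i\quad\text{for some }u_i\in\hat\partial\|\cdot\|^\nu(r_i(x^*)),$$
and $F_\nu(x^k)\le F_\nu(x^*)+O(k^{-\nu/2})$.
\end{theorem}
\begin{proof}
The argument for Lemma \ref{basic}(iv) now gives $\rho_k^{2+\theta}\lesssim1+T_k$. So Lemma \ref{dich} holds with $l\ge\theta$. Finite length follows as in Theorem \ref{main}(ii). The proof of part (iii) gives $v_k=O(k^{-\nu/2})$, since $\theta/(1+\theta)=\nu/2$.

As $\rho_k^2\lesssim1+T_k$, we have $\sum1/\lambda_k=\infty$. Hence $\lambda_ke_k\to0$ along a subsequence, and there $P_k,\xi^k,\eta^k\to0$. All limits below are taken along it. Let $I:=\{i:r_i(x^*)=0\}$. By \eqref{ynu}, $y_i^k\to\infty$ for $i\in I$, and $y_i^k\to\frac\nu2\|r_i(x^*)\|^{\nu-2}$ for $i\notin I$. In the second case $u_i^k=2y_i^kr_i(x^k)$ tends to the gradient of $\|\cdot\|^\nu$ at $r_i(x^*)$.

Since $f$ is locally Lipschitz, we may assume that $\zeta^k$ converges to an element of $\partial f(x^*)$. Then $\sum_{i\in I}B_i^Tu_i^k$ converges. Its limit has the form $\sum_{i\in I}B_i^Tu_i$, because such vectors form a closed subspace. As $\hat\partial\|\cdot\|^\nu(0)$ is the whole space, the inclusion follows. Finally,
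$$\Psi_k=f(x^k)+s(x^k)+(1+\theta)g(y^k)-P_k\to F_\nu(x^*),$$
so $\Psi_*=F_\nu(x^*)$.
\end{proof}

The second problem involves the nuclear norm:
\begin{equation*}
(MM)\qquad\Min f(X)+s(X)+\|X\|_* .
\end{equation*}
The weight is now a symmetric positive definite matrix $Y$, and $\|\cdot\|$ is the Frobenius norm. Put
$$H(X,Y):=s(X)+\tr(YXX^T),\qquad g(Y):=\tfrac14\tr Y^{-1},\qquad L(Y):=L_s+2\|Y\|_{\rm op}.$$
The proximal step in $Y$ reads
\begin{equation}\label{ymat}
d_kY^{k+1}-\tfrac14(Y^{k+1})^{-2}=d_kY^k-X^{k+1}(X^{k+1})^T .
\end{equation}
It is computed by diagonalizing the right side and solving one cubic for each eigenvalue.

\begin{theorem}\label{main3}
Let $f$ and $s$ be semi-algebraic and satisfy (A)--(C). Every bounded sequence $\{X^k\}$ generated by \eqref{xk}, \eqref{ymat} and (R) has finite length, and $\Psi_k-\Psi_*=O(k^{-1/2})$. Its limit satisfies
$$0\in\partial f(X^*)+\nabla s(X^*)+\partial\|\cdot\|_*(X^*).$$
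\end{theorem}
\begin{proof}
In the proof of Lemma \ref{basic}(iii), the cross term becomes $2(\beta_kY^k+\rho_kp^k)X^k$. It obeys the same bound, because
$$\|Y^kX^k\|^2\le\|Y^k\|_{\rm op}\tr\big(Y^kX^k(X^k)^T\big)\lesssim\rho_k.$$
Let $h_k:=\|Y^k\|_{\rm op}$. Testing \eqref{ymat} on a top eigenvector of $Y^{k+1}$ gives $d_k(h_{k+1}-h_k)\le1/(4h_{k+1}^2)$. So Lemma \ref{basic}(iv) holds for $h_k$. Lemma \ref{dich}, finite length and the rate now follow as before.

Choose $J$ as in the proof of Theorem \ref{main}, and put $U^k:=2Y^kX^k$. With $z^k=Y^k/\rho_k$, relation \eqref{mult} becomes
$$\mathrm{Id}-U^k(U^k)^T=4\lambda_k\rho_k\,z^k(\beta_kz^k+p^k)z^k\succeq-4\lambda_k\rho_ke_k\,\mathrm{Id} .$$
After shrinking $J$, we get $U^k\to U$ along $J$, with $\|U\|_{\rm op}\le1$. Since $\eta^k\to0$ there, $\frac12(Y^k)^{-1}\to(X^*(X^*)^T)^{1/2}$. Hence $\langle U^k,X^k\rangle=2g(Y^k)-2P_k\to\|X^*\|_*$, and so $U\in\partial\|\cdot\|_*(X^*)$. Finally, $\zeta^k=\xi^k-\nabla s(X^k)-U^k\to-\nabla s(X^*)-U$ along $J$, and (C) applies.
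\end{proof}

\section{Application}
We return to the three problems whose smoothed versions are treated in \cite[Section 6]{ZSC}. Rule (R) is used throughout.

\subsection{Nonconvex sparse least squares}
Let $F(x)=\frac\lambda2\|Ax-b\|^2+\|x\|_\nu^\nu$, with $\nu\in(0,1]$ rational. The $x$-step is
$$x^{k+1}=x^k-\frac1{c_k}\big(\lambda A^T(Ax^k-b)+2\,\mathrm{diag}(y^k)x^k\big).$$
The function $F$ is coercive. By Theorems \ref{main} and \ref{main2}, for every $A$ and every starting point, the iterates converge to a point with $0\in\hat\partial F(x^*)$, and $F(x^k)\le F(x^*)+O(k^{-\nu/2})$.

\subsection{Nonconvex sparse $\ell_1$ regression}
Let $F(x)=\lambda\|x\|_0+\|Ax-b\|_1$. The $x$-step applies hard thresholding at the level $\sqrt{2\lambda/c_k}$ to
$$x^k-\frac2{c_k}A^T\mathrm{diag}(y^k)(Ax^k-b).$$
Every bounded sequence converges to a \emph{local minimizer} of $F$. Indeed, by Theorem \ref{main} and \eqref{normal}, the limit $x^*$ minimizes the convex function $\|Ax-b\|_1$ over the vectors supported in the support of $x^*$. Nearby vectors with a larger support pay an additional $\lambda$. Boundedness is automatic if $A$ has full column rank.

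\subsection{Nonconvex low-rank matrix recovery}
Let $F(X)=\lambda\rank(X)+\|D-X\|_1$, with one scalar weight for each entry. The $X$-step applies hard thresholding at the level $\sqrt{2\lambda/c_k}$ to the singular values of
$$X^k-\frac2{c_k}\,y^k\circ(X^k-D),$$
where $\circ$ is the entrywise product. Again $F$ is coercive. By Theorem \ref{main} and \eqref{normal}, for every $D$ and every starting point, the iterates have finite length and converge to a matrix with $0\in\hat\partial F(X^*)$.

If the rank is constrained instead of penalized, the thresholding becomes a truncated singular value decomposition, and $f$ is continuous on its domain. From every feasible starting point the iterates then converge to a stationary point $X^*$, and $\|D-X^k\|_1\le\|D-X^*\|_1+O(k^{-1/2})$.

\end{document}
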